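# Deciding Borda Manipulation by Two Voters with Distinct Gaps in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that one can decide in polynomial time whether two unweighted manipulators can make a given candidate win a Borda election, provided that no two of the other candidates are tied before the manipulators vote. Without this proviso the problem is NP-complete. The result confirms the decision form of a conjecture that Davies, Katsirelos, Narodytska and Walsh attribute to Nordh. It also solves Nordh's problem of recognizing binary X-rays of permutations in polynomial time. After sorting, our algorithm uses a linear number of arithmetic operations, with an enormous constant. It decides existence and does not construct the votes. The stronger conjecture that the obvious counting conditions always suffice remains open.

## Introduction

Bartholdi, Tovey and Trick (1989) proposed computational hardness as a defence against strategic voting. They also showed that the Borda rule has no such defence against one manipulator. Against two it does: Davies et al. (2011) and, independently, Betzler, Niedermeier and Woeginger (2011) proved NP-completeness. Both proofs rest on the hardness of writing a vector as a sum of two permutations (Yu, Hoogeveen and Lenstra 2004).

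Does this hardness depend on candidates being tied? Davies et al. single out the case of distinct scores as open, and report Nordh's conjecture that it is polynomial. The same case is open in discrete tomography (Brunetti et al. 2008; Davis and Schroeder 2026). Nordh (2017, Problem 14) poses it as follows:

> *"Give a polynomial-time algorithm recognizing binary vectors that are Toeplitz X-rays of permutations."*

An algorithm would follow from a conjecture of Bebeacua et al. (2005) and Nordh (2008), which says that simple counting conditions are sufficient. The closest result is due to Li, Liu and Yao (2026), who prove that these conditions give a *fractional* solution. That does not decide whether actual votes exist.

We give a polynomial-time algorithm. Sort the candidates and consider the slack in each counting condition. Where the slack is bounded, there are boundedly many partial solutions, and dynamic programming can follow them all. Our main work is to show that a stretch of large slack creates no obstacle except one involving parity, which is easy to test.

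The proof uses an exchange argument modelled on Hall (1952), a robust version of the theorem of Li, Liu and Yao, and the absorbing method (Rödl, Ruciński and Szemerédi 2006). Assembling small absorbers along a fixed template is an idea of Montgomery (2019), used for additive problems by Müyesser and Pokrovskiy (2025). Deciding a matching problem by isolating its divisibility obstacles follows Keevash, Knox and Mycroft (2015).

## Background

There is a preferred candidate and $n$ *rivals*. Each vote awards the scores $0,\dots,n$, the highest total wins, and ties favour the preferred candidate. The two manipulators know the current scores $s(0),\dots,s(n)$, and we may assume that they rank the preferred candidate, number $0$, first. The *gap* of rival $k$ is $s(0)+2n-s(k)$. They succeed iff there are two permutations of $0,\dots,n-1$ whose sum is at most the gap at every rival. To ask for a unique winner, subtract one from each gap. The gaps are distinct iff no two rivals are tied.

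**Definition 1 (Distinct Permutation Sum).** *Given integer* targets *$a_1<\dots<a_n$ with sum $n(n-1)$, is $(a_1,\dots,a_n)$ the sum of two permutations of $0,\dots,n-1$?*

Take two *tokens* of each value $0,\dots,n-1$. An *assignment* deals all the tokens, two to each rival. By Theorem 2 of Davies et al. (2011), the totals of any assignment are the sum of two permutations. So we seek an assignment with totals $a_1,\dots,a_n$.

The *slack* at $k$ is
$$e_k=a_1+\dots+a_k-k(k-1).$$
The counting conditions are $e_k\ge0$. They are necessary, and we assume them. The *slope* $e_k-e_{k-1}$ equals $a_k-2k+2$. From one index to the next it can fall only by one, and only when the two targets are consecutive integers. Hence
$$e_t\le\max(e_s,e_u)+(u-s)^2\qquad(s\le t\le u).\tag{1}$$

A *state* at $k$ is a set of $2k$ tokens with sum $a_1+\dots+a_k$. An assignment is *exact* at $k$ if its first $k$ rivals hold a state. The *flux* of a set of tokens is the number of even tokens minus the number of odd ones.

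A state differs from the $2k$ lowest tokens in at most $e_k$ tokens, all within $e_k$ of $k$. So the number of states is bounded in terms of $e_k$, and their flux is at most $2e_k+2$ in absolute value. Meeting an odd target leaves the flux unchanged. Meeting an even target changes it by $\pm2$.

**Example 1.** *The targets $1,2,4,5$ have slacks $e_0,\dots,e_4=0,1,1,1,0$. They are met by $\{0,1\},\{0,2\},\{1,3\},\{2,3\}$. The state at $2$ is $\{0,0,1,2\}$, with flux $2$.*

Replacing each value $v$ by $n-1-v$ and reversing the rivals reverses the slacks. We use this symmetry freely. We also use four known results.

- **Rounding** (Beck and Fiala 1981). If each column of a real matrix $A$ has $\ell_1$-norm at most $t$, then for every vector $x$ with entries in $[0,1]$ there is a 0/1 vector $y$, vanishing where $x$ does, with $\|A(x-y)\|_\infty\le2t$.
- **Matching** (Delcourt and Postle 2022, Theorem 1.11, with no forbidden configurations). Let $D$ be large. Suppose each edge of a 3-uniform hypergraph has exactly one vertex in a set $A$, and any two vertices lie in at most two edges. If the degrees are at least $(1+D^{-1/60})D$ in $A$ and at most $D$ elsewhere, then some matching covers $A$.
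- **Superconcentrators** (Pippenger 1977). For each $s$ there is an acyclic digraph with $s$ inputs, $s$ outputs and $O(s)$ edges in which any equally large sets of inputs and outputs are joined by vertex-disjoint paths. Replacing vertices by binary trees makes the degrees bounded.
- **Sumsets** (Raikov 1939). A non-empty compact set $X\subseteq\mathbb R/\mathbb Z$ satisfies $|X+X|\ge\min(1,2|X|)$.

## Complexity of manipulation

**Theorem 1.** *Distinct Permutation Sum can be decided with $O(n)$ arithmetic operations. After sorting, so can unweighted Borda manipulation with two manipulators and distinct gaps.*

We deduce this from a theorem on joining partial solutions. An *$L$-excursion* is a pair $i<j-1$ with $e_i,e_j\le L$ and $e_k>L$ for $i<k<j$. A *bridge* over it from an assignment $\mathcal A$ to an assignment $\mathcal B$ is an assignment with the following *required totals*: those of $\mathcal A$ for $k\le i$, the target $a_k$ for $i<k\le j$, and those of $\mathcal B$ for $k>j$.

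**Theorem 2.**

*(a) There are constants $L<M$ with the following property. Suppose an $L$-excursion contains an interval on which the slack exceeds $M$ and at least $M$ targets are even. Let $\mathcal A$ be exact from $i$ onwards for as long as the slack stays at most $M$, and let $\mathcal B$ be exact from $j$ backwards for as long as it stays at most $M$. Then there is a bridge.*

*(b) For all $Q$ and $L$ there is $M>L+Q$ with the following property. Suppose that on an $L$-excursion the slopes lie in $[-Q,Q]$, and the slack increases until it exceeds $M$, stays above $M$, and then decreases. Suppose that $E\le Q$ of the targets $a_k$ with $i<k\le j$ are even, and that these have $e_k>M$. Let $\mathcal A$ be exact at $i$ with flux $q$, and $\mathcal B$ exact at $j$ with flux $q'$, where $|q|,|q'|\le Q$ and $|q-q'|\le2E$. Then there is a bridge that has the same flux as $\mathcal B$ at every index from $j$ on.*

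**Proof of Theorem 1:** Let $L_1,M_1$ be the constants of (a), and put $Q=6M_1$. Choose $Q$ disjoint *bands* $(L,M]$ above $M_1$, where in each band $M$ is given by (b) for $Q$ and $L$. Let $M_2$ be the top of the highest band. Call $k$ *low* if $e_k\le M_2$.

A *certificate* is a choice of a state $U_k$ at each low index such that, for successive low indices $k<l$:

- $U_k\subset U_l$ if $l=k+1$;
- the fluxes of $U_k$ and $U_l$ differ by at most twice the number of even targets among $a_{k+1},\dots,a_l$.

Each low index has boundedly many states. Dynamic programming therefore decides in linear time whether a certificate exists. Every solution gives a certificate, and we now prove the converse.

On each run of consecutive low indices the states are nested. Pairing the other tokens arbitrarily gives an assignment with these states on that run.

A *zone* is a maximal interval on which the slack exceeds $M_1$. It is *rich* if it has at least $M_1$ even targets, and *poor* otherwise. Across a poor zone, including the steps into and out of it, the slope falls at most $2M_1$ times. It starts positive and ends negative. So it stays in $[-Q,Q]$ and changes at most $4M_1$ times. The certificate's fluxes in and next to the zone are at most $4M_1+2\le Q$ in absolute value.

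Fewer than $Q$ indices of a poor zone carry an even target or a change of slope. Some band $(L,M]$ therefore contains none of their slacks. Every $L$-excursion in the zone then satisfies the hypotheses of (b), the condition $|q-q'|\le2E$ coming from the certificate. We bridge these excursions from left to right, in all poor zones. Each bridge preserves the flux needed by the next. For each maximal interval outside the rich zones, we obtain an assignment that is exact on it.

Now apply (a), from left to right, to the $L_1$-excursions that contain a rich zone. The result is exact everywhere, so it is a solution.

For manipulation, sort the gaps and let $a_k$ be the smaller of the $k$th gap and $2n+k$. This does not change the answer. Reject if some $e_k<0$. Put $n'=100(n+M_2)$, and append $n'-n$ targets, consecutive integers with at most one omission, so that $e_{n'}=0$. The new targets start at or above $n'/2-2$. The slack is concave on $[n,n']$ and exceeds $M_2$ at $n+1$ and $n'-1$, hence between them.

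A solution of the extended instance gives a manipulation, by lowering the tokens of the first $n$ rivals. Conversely, given a manipulation, Lemma 1 below raises its totals to $a_1,\dots,a_n$. This gives nested states at $0,\dots,n$. Together with the full state at $n'$ they give a certificate, because at least $n'/3$ of the new targets are even. So the two instances have the same answer. □

The next four sections prove Theorem 2. In case (a), put $d=Q=1$ and let $H$ be the given interval. In case (b), put $d=2$ and let $H$ be the part of the excursion where the slack exceeds $M/2$. Let $\varepsilon=10^{-4}$, and choose constants
$$1\gg\kappa\gg\gamma\gg\sigma\gg\xi\gg\tfrac1b\gg\tfrac1B\gg\tfrac1C\gg\tfrac1\Gamma\gg\tfrac1W\gg\tfrac1M,$$
each sufficiently small in terms of those before it. Here $b$ is even, $B$ is also large in terms of $Q$, and $W$ is also large in terms of $L$. In case (a), $L$ is chosen after $\Gamma$. The symbols $O$ and $\Omega$ hide absolute constants.

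## Raising and lowering scores

Lowering tokens simplifies a state, but leaves some totals short. The first lemma lets us repay this shortfall later.

**Lemma 1.** *Let $d\in\{1,2\}$, and allow two tokens of every non-negative value. Take finitely many disjoint pairs of tokens, with union $U$. We can increase any one total by $d$ and keep the others, using disjoint pairs whose union is obtained from $U$ by raising one token by $d$. If $d=2$, each pair keeps its parities.*

**Proof:** Consider all ways to split $U$ into pairs, with the original parities if $d=2$, and to mark a token whose increase by $d$ would give the desired totals. Choose one with the marked value $u$ largest. If $u+d$ occurs at most once in $U$, we are done. Suppose it occurs twice.

The pairs form paths and cycles on the values. So we can write them as $(x_j,y_j)$, with the $x_j$ distinct, the $y_j$ distinct, and the marked token among the $x_j$. Raise the marked token. Now no $x_j$ equals $u$, and only $u+d$ is repeated among the $x_j$.

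Define $j_1$ by $y_{j_1}=u+d$, and $j_{s+1}$ by $y_{j_{s+1}}=x_{j_s}+d$. Stop at the first $t$ for which $x_{j_t}=u+d$ or $j_{t+1}$ does not exist. No index repeats, since a first repetition would need an $x_j$ equal to $u$ or a repeated value other than $u+d$.

Replace $(x_j,y_j)$ by $(x_j+d,y_j-d)$ for $j=j_1,\dots,j_t$. The totals are as desired. The changes telescope, so the union is $U$ with one token raised from $x=x_{j_t}$ to $x+d$. If $x=u+d$, undoing this last raise and marking that token contradicts the choice of $u$. So $x+d$ was not among the $y_j$, and occurs at most once in $U$. □

The next lemma makes a clean start to the excursion, at the price of a bounded shortfall.

**Lemma 2.** *There are an index $k\ge i$, a number $\alpha$, and disjoint pairs for the first $k$ rivals, with union $U$, such that:*

1. *The numbers $k-i$, $|\alpha-i|$ and $e_i,\dots,e_k$ are at most $W$. Each total is below the required total by a non-negative multiple of $d$, and these shortfalls sum to at most $W$. In case (b), the first $i$ rivals keep their parities from $\mathcal A$.*
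2. *$U$ has flux $O(Q)$ and contains every token below $\alpha-C$. Its tokens above $\alpha+C$, called* outliers, *lie in $[\alpha+\Gamma,\alpha+W]$, are at least $\Gamma$ apart, and alternate in parity.*
3. *We have $a_{k+1}\ge2\alpha+\Gamma$. For $k<t\le\max H$, the sum $a_{k+1}+\dots+a_t$ exceeds that of the $2(t-k)$ lowest tokens outside $U$ by at least $C/2$.*

**Proof:** The $r$ lowest tokens have sum $S(r)=\lfloor(r-1)^2/4\rfloor$. Suppose $U$ consists of the $2k-p$ lowest tokens and outliers $v_1,\dots,v_p>k$. Put $\alpha=k-p/2$ and
$$G(t)=e_t+\sum_s\min(t,v_s).$$
Then $a_{k+1}=2\alpha+G(k+1)-G(k)$. If the $2(t-k)$ lowest tokens outside $U$ skip $z$ outliers, their sum is $S(2t-p+z)-S(2k-p)$ minus those outliers. Expanding shows that the excess in item 3 is at least $G(t)-G(k)-1$. So item 3 follows from
$$G(t)-G(k)\ge\Gamma\qquad(k<t\le\max H).\tag{2}$$
Using other non-outliers in place of the lowest $2k-p$ can only increase the excess. The shortfalls always sum to at most $e_k$.

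*Case (b).* List the even tokens as $E_0,E_1,\dots$ and the odd ones as $O_0,O_1,\dots$, in increasing order. Lower the tokens of the first $i$ rivals, within their parity classes, to the first $x$ even and $y$ odd tokens. Put $k=i+3^{\Gamma+1}\Gamma$. For $i<t\le k$, give rival $t$ the tokens $E_{x+t-i}$ and $O_{y+t-i-1}$. Both are $t+O(Q)$. Their sum is $2t-1$, while $a_t$ is odd and at least $2t-1$. The token $E_x$ is unused.

For $s=1,\dots,\Gamma$, let rival $t_s=k-3^{\Gamma+1-s}\Gamma$ release its two tokens. It takes instead a token $u$ released in the previous step, or $E_x$ if $s=1$, together with
$$v_s=2t_s-1-u=k+3^{\Gamma+1-s}\Gamma+O(Q).$$
Each step releases both parities, so the $v_s$ can be made to alternate. Lower all other tokens within their classes. The flux is still $q$, which gives item 2. Finally, (2) holds because $p=\Gamma$ and $e_t\ge e_k$.

*Case (a).* We create outliers one at a time, each much nearer than the last. A *position of order $p$* at time $k$ has $p$ outliers of value at least $k+\ell_p$, held by rivals up to $k$. It also has distinct *ordinary* tokens that bring each of the first $k+T_p$ rivals up to two tokens. Ordinary tokens may clash with outliers, since they will be lowered. We require:

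- (i) no total exceeds that in $\mathcal A$, and rivals after $k$ hold their tokens from $\mathcal A$;
- (ii) $G(t)-G(k)\ge\min(p(t-k)/2,\ell_p)$ for $k<t<j$;
- (iii) the ordinary tokens of the first $k$ rivals have sum at least $S(2k-p)+\ell_p$.

Whenever (2) holds, we finish by lowering the ordinary tokens of the first $k$ rivals as far as possible.

Put $\ell_{2\Gamma}=2\Gamma$ and $T_{2\Gamma}=0$, so that a position of order $2\Gamma$ satisfies (2). Given $\ell'=\ell_{p+1}$ and $T'=T_{p+1}$, put $K=8\Gamma\ell'+T'$ and choose $K\ll T_p\ll\lambda\ll\ell_p$. Let $L=\ell_0+\Gamma$. At time $i$, either $e_i\le\ell_0$ and (2) holds with $p=0$, or $\mathcal A$ gives a position of order $0$.

We show that from order $p<2\Gamma$ we can finish or reach order $p+1$. Time and slack will grow by amounts bounded in terms of $\Gamma$. By (1), $\mathcal A$ is then exact from $i$ up to every time that we reach.

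By (iii), the ordinary tokens of the first $k$ rivals either include a *high token* of value at least $k+2\lambda$, or omit a token $u$ of value at most $k-2\lambda$.

Suppose they omit $u$ and $G(k+1)-G(k)\ge\Gamma$. Lower them to the $2k-p+1$ lowest tokens less one token of value $\lceil\alpha-C\rceil$. This adds at least $C-2$ to each excess, so we finish by (ii). In the case of $u$ we may therefore assume $G(k+1)-G(k)<\Gamma$.

The new outlier $v$ is $k+\lambda$ or $k+\lambda-1$, whichever continues the alternation. Let $G^+(t)=G(t)+\min(t,v)$ and $F(t)=G^+(t)-(p+1)t/2$. With $m=\lfloor\lambda/(p+2)\rfloor$, condition (ii) gives
$$F(t)-F(k)\ge\frac{t-k}2\quad(k\le t\le k+m),\qquad G^+(t)-G^+(k)\ge\frac\lambda3\quad(k+m<t<j).$$
Put $t_0=k$, and let $t_{s+1}$ minimize $F$ on $(t_s,k+m]$. As long as the increments $F(t_{s+1})-F(t_s)$ are at most $\Gamma+1$, we have $t_s\le k+2s(\Gamma+1)$. We only consider $s\le K+2\ell'$. For such $s$ we have $t_s+T'\le k+T_p$ and $G^+(t_s)-G^+(k)\ll\lambda$.

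We can place $v$ among the first $t_s$ rivals as follows. A high token is simply replaced by $v$. In the case of $u$, with $s\ge1$, let $c$ be the rival in $(k,t_s]$ that holds $u$, or $c=k+1$ if there is none. Give $c$ the tokens $u$ and $v$. This is allowed since $u+v\le2k-\lambda\le a_{k+1}$.

If some increment in our range exceeds $\Gamma+1$, take the first. Then (2) holds for $G^+$ at $t_s$, and we finish. In the case of $u$, our assumption ensures $s\ge1$.

Otherwise, put $s=K$ if we are in the case of $u$ and a rival in $(k,k+K]$ holds it. Put $s=1$ if not. Place $v$ among the first $t_s$ rivals, and move to time $k'=t_{s+2\ell'}$. When $s=1$ we have $k'+T'\le k+K$, so $u$ is not used twice. Thus (i) holds. Condition (ii) holds because $k'$ minimizes $F$ on $[k',k+m]$ and $G^+(k')-G^+(k)\ll\lambda$. For (iii), the ordinary tokens up to $t_s$ sum to at least $S(2t_s-p-1)$, and the rivals in $(t_s,k']$ meet their targets with ordinary tokens. So the sum at $k'$ exceeds $S(2k'-p-1)$ by at least $G^+(k')-G^+(t_s)\ge\ell'$. □

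Apply Lemma 2 at both ends of the excursion. Call the remaining tokens *free* and the remaining targets *open*. There are twice as many free tokens as open targets, and their sums differ by at most $W$. From now on, "target" means open target.

## Fractional manipulations

Place target $a$ at *position* $a/2$. Two tokens that meet it are then the ends of an *arc* with that midpoint. A *fractional solution* for densities $\mu,\rho$ is a measure on arcs whose midpoints have density $\rho$ and whose two ends together have density $\mu$. The *profile* is
$$h(t)=\int(t-s)_+\,(\mu(s)-2\rho(s))\,ds,\qquad\text{so that}\quad h''=\mu-2\rho .$$
It plays the role of the slack. An arc $[u,v]$ contributes the *tent* $\min(t-u,v-t)_+$ to it. The following lemma is proved in the Appendix.

**Lemma 3.** *There is an absolute $\delta\in(0,1/100]$ with the following property. Suppose $\mu,\rho$ and their profile vanish outside a bounded interval. On that interval, suppose $|\mu-1|\le\delta$, $0\le\rho\le1$ and $h\ge0$. Then there is a fractional solution.*

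For our instance, let $\rho$ be $1$ on a *cell* of length $1/2$ centred at the position of each target. The cells do not overlap, because the targets are distinct. Let each free token add $1/2$ to $\mu$ on the unit interval centred at its value. Let $I$ be the interval spanned by the positions of the targets indexed by $H$. It has length $\Omega(M/Q)$.

We modify $\mu$ in three ways.

- Spread the mass missing at each outlier evenly over distance $\sqrt C$ on both sides.
- On $[\alpha-C-1,\alpha+\Gamma/4]$, keep the mass and first moment of $\mu$, but make it $0$ below $\alpha^*=\alpha+2C$ and $1+O(C/\Gamma)$ above. Treat the right end likewise, obtaining $\beta^*$.
- Add a tiny function of integral zero on $I$, so that the first moments of $\mu$ and $2\rho$ agree. This changes the profile by at most $W$.

Now $h$ vanishes outside $[\alpha^*,\beta^*]$, and $|\mu-1|\le2/\sqrt C$ inside.

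Suppose $m\ge1$ targets lie to the left of a point $t\le\max I$. Before the modifications, $h(t)$ was at least half the excess of these targets over the $2m$ lowest free tokens, minus one. This excess is at least $C/2$ by Lemma 2, and at least $M/2-W$ if $t\in I$. The same argument applies from the right. Hence:

- $h$ is at least a third of the squared distance to the end, within $\Gamma/4$ of $\alpha^*$ or $\beta^*$;
- $h\ge C/5$ on the rest of $[\alpha^*,\beta^*]$;
- $h\ge M/5$ on $I$.

We next cut the problem into pieces that interact only in a prescribed way.

**Lemma 4.** *There are a fractional solution and a partition of $[\alpha^*,\beta^*]$ into intervals, called* pieces, *such that:*

1. *Each interior cut $t$ has a* scale *$r=\sqrt{h(t)}/\kappa\ge\sqrt C$. We have $|h'(t)|\le2\kappa^2r$, and both adjacent pieces have length at least $r/2$.*
2. *On each side of such a cut, the nearest $\Theta(\kappa^2r)$ of the mass of $\rho$ is given* long *arcs. These have one end in their own piece. The other end is across the cut, at a distance that grows linearly with mass from $\varepsilon r$ to $2\varepsilon r$.*
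3. *All other arcs stay in their piece. At their midpoints, in a piece of length $N$, the radius has density at least $\kappa^2/N$ on its whole possible range.*

**Proof:** Let $r(t)=\min_s(\sqrt{h(s)}/\kappa+|t-s|)$, which is 1-Lipschitz. Call $t$ a *base point* if $r(t)=\sqrt{h(t)}/\kappa$. Every minimizing $s$ is a base point. Interior base points are at least $\Gamma/4$ from the ends, so they have $r\ge\sqrt C$.

As cuts, take a maximal set of base points, containing both ends, in which $|t-t'|\ge\max(r(t),r(t'))/2$ for all distinct $t,t'$. By maximality, every base point $s$ is within $r(s)$ of a cut. Hence every point $t$ is within $r(t)$ of a cut, and
$$h(t)\ge\kappa^2\operatorname{dist}(t,\text{cuts})^2.\tag{3}$$
At a cut $t_0$ of scale $r$ we have $h(t)\ge\kappa^2(r-|t-t_0|)_+^2\ge h(t_0)-2\kappa^2r|t-t_0|$. This gives item 1.

Put $R=\varepsilon r$ and $\omega=2\kappa^2r/(3\varepsilon)$. Give long arcs to mass $(\omega+h'(t_0))/2$ on the right of $t_0$ and $(\omega-h'(t_0))/2$ on the left. Their tents have total height $h(t_0)$ and total slope $h'(t_0)$ at $t_0$.

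In an adjacent piece of length $N$, this mass lies within $0.4N$ of $t_0$. Otherwise, integrating $h''$ would give $h\ge0.1N^2$ at the other end, where in fact $h\le4\kappa^2N^2$. So long arcs cross no other cut, and different cuts use different mass. The ends of long arcs have density $O(\kappa^2)$.

Remove the long arcs. The new profile $\tilde h$ vanishes at every cut, together with its derivative. We claim that it still satisfies (3). Let $t$ be at distance $s$ from an end $t_0$ of its piece.

If the long midpoints of $t_0$ reach more than $s/3$ into the piece, no midpoints remain in that first third. Then $\tilde h(t)\ge(1-\delta)s^2/2-(2s/3)^2\ge s^2/20$.

Suppose this happens at neither end. Then each tent of $t_0$, of height $y\in[R,2R]$ at $t_0$, has height at most $(y-s/3)_+$ at $t$. If $s\ge6R$ for both ends, then $\tilde h(t)=h(t)$. Otherwise $s<6R$ for exactly one end, and
$$\tilde h(t)\ge\omega\min(s/3,R)-2\kappa^2rs\ge\omega s/6-2\kappa^2rs\ge\kappa^2s^2 .$$
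This proves the claim.

Now remove arcs of radius density $\kappa^2/N$, as in item 3. Their ends have density at most $\kappa^2$, and their tents sum to at most half the bound in (3). Lemma 3 completes the solution on each piece. □

## Absorbers

Fix a piece of length $N\ge\sqrt C/2$, and measure values from an even integer next to its left end. Tokens and targets are *elements*. An *edge* is a target together with two tokens that meet it. If edges have weights, the *load* of an element is the total weight of its edges.

Call a target *long* if its cell carries long arcs. Call it *central* if it is not long and its position is at least $N/50$ from both ends. The piece is *even* if it has at least $N/100$ even central targets, and *odd* otherwise. The *working* targets are all central targets in an even piece, and the odd central targets in an odd piece.

The *inner* elements are the working targets and the tokens at least $N/100$ from both ends. The *admissible* elements are the working targets and the tokens in the piece or within $N/100$ of it.

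The piece has $N+O(\kappa^2N)$ targets, of which at least $0.9N$ are working. If $z$ of its targets are at most $y$, they sum to at most $zy-z(z-1)/2$. Evaluating $h\ge0$ at distance $z$ from the left end then gives $z\le2y/3+O(\kappa N)$. Using this bound from both ends, at most $0.7N$ targets lie outside $[x+0.02N,x+0.98N]$ when $-0.01N\le x\le1.01N$. Thus:

> (∗) For each admissible token $x$, at least $N/10$ working targets $a$ put $a-x$ in the piece and at least $N/50$ from its ends.

Give a token $v$ the *charge* $(1,v,(-1)^v)$ and a target $a$ the charge $-(2,a,0)$. We call the coordinates *count*, *sum* and *flux*. In an even piece we ignore the flux. A set is *balanced* if its charge is zero, so edges with working targets are balanced.

Let $\Lambda$ be the lattice generated by the charges of tokens. In an even piece, it has a basis consisting of the charge of $0$ and $\iota=(0,1)$. In an odd piece, it has a basis consisting of the charges of $0$ and $1$ and $\iota=(0,2,0)$. A vector is *small* if its count and flux are $O(1)$ and its sum is $O(N)$.

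In the next lemma we pretend that the outliers are free. They will be avoided whenever the lemma is used.

**Lemma 5.** *(a) Each small vector of $\Lambda$ is the charge of a random set of $O(1)$ inner elements, containing any given element with probability $O(1/N)$.*

*(b) Let $f$ be an integer function on admissible elements, with $\sum|f|=O(1)$ and charge zero. There is a random family of $O(1)$ edges, with working targets and weights $\pm1$, whose load is $f$. Each $z$ in the support of $f$ lies in $|f(z)|$ of these edges. Every other element used is inner, and lies in one edge of each sign. A given edge is used with probability $O(1/N)$, and with probability $O(1/N^2)$ if it misses the support of $f$.*

**Proof:** (a) Match the count and flux with random inner tokens, taken with signs. Match the sum with $O(1)$ differences of two inner tokens, placed at random and of equal parity in an odd piece. Replace each negative token by the other two elements of a random edge given by (∗).

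(b) Think of $f$ as a list of signed demands. Adding an edge meets one demand and creates opposite demands at its other two elements. Meet the demands at non-inner tokens by random edges from (∗). Then meet the demands at targets by random edges with two inner tokens. What remains are demands at inner tokens, of charge zero.

Pair these into *dipoles* $(x,l)$, meaning $+1$ at $x+l$ and $-1$ at $x$. In an odd piece the flux is zero, so we can make every $l$ even. Subdivide each dipole at random inner tokens so that $|l|\le\zeta N$, where $\zeta=1/1000$. Keep all $l$ even in an odd piece, and make all $l$ odd in an even piece.

Two edges of opposite sign through a target $a$ *reflect* $(x,l)$ to $(a-x-l,l)$. Reflecting in $a$ and then in $a+y$ *translates* it to $(x+y,l)$. We use three kinds of move.

*Coarse moves.* Among the targets given by (∗) for $x$, some $\Omega(N)$ have equal parity and lie in an interval of length $\zeta N$. Choose $a$ and $a+y$ at random from the lowest and highest thirds of these, in either order. This translates the dipole in the direction we want, by an even amount between $\Omega(N)$ and $\zeta N$. So $O(1)$ moves bring it within $\zeta N$ of the position of any working target.

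*Changing parity.* Some interval of length $\zeta N$ contains $\Omega(N)$ working targets of the parity of the piece. Bring the dipole near their positions and reflect in a random one. Since $a+l$ is odd, the parity of $x$ changes.

*Fine moves.* Some interval of length $\zeta N$ contains a set $A$ of at least $0.4\zeta N$ working targets. For $|y|\le\zeta N/100$, two of $A$, $A+y$ and $A+2y$ share $\Omega(N)$ elements. So there are $\Omega(N)$ ways to translate by $y$, or $\Omega(N)$ ways to translate by $2y$. In either case, a dipole near the positions of $A$ can be translated by $2y$.

Split the dipoles into minimal groups whose lengths sum to zero. Order each group so that its partial sums lie in $[-\zeta N,\zeta N]$. Plan to lay it end to end, starting at a random point within $\zeta N$ of the positions of $A$. There its demands cancel. Each dipole reaches its planned place by a change of parity if needed, then coarse moves, then $O(1)$ fine moves through random intermediate places. All new tokens are inner.

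Each new token takes any given value with probability $O(1/N)$. In each reflection, the target has $\Omega(N)$ equally likely values given the dipole on one of its two sides. These facts give the bounds for edges. Apart from the planned cancellations, any new element coincides with another element with probability $O(1/N)$. We condition on no such coincidence, here and in (a). □

By conditioning again, the new elements in Lemma 5 can avoid any *forbidden* set of size $O(\sqrt\gamma N)$. This at most doubles the probabilities.

Call a token $v$ *spare* if, in the original numbering, $v\bmod b^2<b$ or $v\bmod b\in\{0,1\}$. Call a set *sparse* if it has $O(\sqrt\gamma B)$ tokens in every interval of $B$ values.

**Lemma 6.** *There is a sparse balanced set $Z$ of at most $\gamma N$ inner elements, avoiding spare tokens and outliers, with the following property. If $X$ is a balanced set of at most $\sigma N$ admissible elements outside $Z$, then $Z\cup X$ has a perfect matching.*

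**Proof:** Choose $p$ with $\sigma\ll p\ll\gamma$. Put each inner element into a *reservoir* with probability $p$. Remove spare tokens, outliers, and the tokens in any block of $B$ values from which more than $\sqrt\gamma B$ were chosen. By Chernoff bounds and (∗), we can arrange that the reservoir has size $O(pN)$ and that each admissible element forms edges with $p^2N/1000$ disjoint pairs from it.

All later elements are chosen *fresh*. That is, they are inner and avoid earlier choices, spare tokens, outliers, and blocks that already have $\sqrt\gamma B$ chosen tokens. Extend each reservoir element to an edge with fresh elements, and add these to the reservoir. It is now balanced.

Given $X$, we can cover it greedily with pairs from the reservoir. The unused part of the reservoir is then balanced. So it suffices to absorb every balanced subset of the reservoir. We do this with a circuit that adds up charges.

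A *signal* has a small charge and is on or off. Each reservoir element is an input signal, on if unused. A *gate* has $O(1)$ inputs and outputs. It is satisfied if its on inputs and its on outputs have the same total charge. Let $D$ be a power of two in $[N,2N)$. The *units* are $D\iota$ and the basis vectors other than $\iota$. The circuit has four stages.

1. Split each input into $O(1)$ signals of charge $\pm$ a unit, and one *remainder* $x\iota$ with $0\le x<D$.
2. While there are $s\ge3$ remainders, sort them and form consecutive triples $x\le y\le z$. A gate replaces each triple by remainders $x$ and $2x\bmod D$, a unit $D$, and differences $y-x$ and $z-x$, all times $\iota$. Every subset sum of its inputs is a subset sum of its outputs. A chain of gates splits each difference into powers of two. The differences sum to at most $2D$, so a round needs $O(s\log(2+D/s))$ gates. The number of remainders falls geometrically. Split the last ones into powers of two as well.
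3. Use full and half adders, from the lowest power upwards, until each power of two below $D$ labels at most one remaining signal.
4. For each unit, join its positive signals to its negative signals through a superconcentrator. The edges of this digraph are signals of that charge, and its vertices are gates.

There are $O(pN\log(1/p))$ gates. Any setting of the inputs extends through the first three stages. If the on inputs are balanced, the remaining powers of two must be off, as we see modulo $D$. Each unit then has equally many positive and negative signals on. Disjoint paths satisfy the fourth stage.

For each non-input signal of charge $x$, use Lemma 5(a) to choose fresh sets $P$ and $P'$ of charges $x$ and $-x$. For an input signal, $P$ is the reservoir element itself. Consider the following balanced sets:

- $P\cup P'$, for each non-input signal;
- for each satisfying setting of each gate, the union of the sets $P$ of its on inputs and $P'$ of its on outputs.

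For each such set $Y$, Lemma 5(b) gives a fresh set $T_Y$ such that both $T_Y$ and $T_Y\cup Y$ have perfect matchings. Let $Z$ be everything chosen. It has at most $\gamma N$ elements.

Given a satisfying setting of the circuit, match $T_Y\cup Y$ for each off non-input signal and for the actual setting of each gate. Match every other $T_Y$ on its own. This covers all that remains of $Z$. Taking $X=\emptyset$ shows that $Z$ is balanced. □

**Lemma 7.** *Fix a forbidden set. Let $f$ be a real function on the other admissible elements, with $|f|\le1$ and charge zero. Then $f$ is the load of signed edge weights of size $O(1/N)$. The edges used have working targets and avoid the forbidden set, and their tokens are inner or in the support of $f$.*

**Proof:** For small $x$, let $[x]$ be the expected indicator of the set in Lemma 5(a), chosen to avoid the forbidden set. Average Lemma 5(b). We see that $[x]+[y]-[x+y]$ is the load of weights $O(1/N^2)$. If an element $z$ has charge $x$, then $1_z-[x]$ is the load of weights $O(1/N)$ on edges through $z$ and $O(1/N^2)$ elsewhere.

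With $O(1)$ relations of the first kind, $[x]$ reduces to a combination of the terms $[u]$, for units $u$, and one term $[y\iota]$ with $0\le y<D$. With $O(1)$ more, $2[y\iota]$ reduces to $[(2y\bmod D)\iota]+\lfloor2y/D\rfloor[D\iota]$. Iterating with coefficients $1/2,1/4,\dots$ reduces $[y\iota]$ to $(y/D)[D\iota]$.

So, with weights of the stated sizes, each $1_z$ reduces to a fixed linear function of its charge. Multiply by $f(z)$ and sum over the $O(N)$ elements. The linear terms cancel. □

## Building the bridge

**Proof of Theorem 2:** Let the *pool* be the pieces that meet $I$. These have length $\Omega(\sqrt M)$, and the cuts between them have scale at least $\sqrt M$. The $O(C)$ free tokens outside $[\alpha^*,\beta^*]$ belong to the end pieces, which have length at least $\Gamma/4$.

*Step 1: from arcs to edges.* Each target $a$ draws an arc from the fractional solution, conditioned on its cell. Its first value is uniform among the $2B$ integers nearest the left end of the arc. Its second value is $a$ minus the first. It takes a random token of each value, or both tokens if the values are equal.

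These probabilities are edge weights of size $O(1/B)$. Targets have load $1$. Tokens have load at most $1+O(1/B)$, and at most $1/2+O(1/B)$ outside $[\alpha^*,\beta^*]$. By Lemma 4, each edge with a working target and both tokens in its piece has weight at least $\kappa^2/(10N)$.

Next we prescribe the parity of the first value for each non-working target. Within each parity class, pair consecutive non-working targets and give them opposite signs $s_a$. Target $a$ may use only first values $x$ with $(-1)^x=s_a$, and their weights are doubled.

To choose the signs, split the line into blocks of length $\sqrt B$. For each block $J$, consider
$$\sum_as_a\bigl(\Pr[\text{left end}\in J]+(-1)^a\Pr[\text{right end}\in J]\bigr).$$
By the rounding theorem, all these sums can be made $O(1)$. Up to end effects, the change in a token's load is $O(1/B)$ times the total of $O(\sqrt B)$ such sums. Including the end effects, it is $O(B^{-1/2})$.

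*Step 2: reserving elements.* We reserve the spare tokens and the following sets.

- In each piece, the absorber $Z$ of Lemma 6.
- In each piece, a sparse *ballast* set of $O(\xi N)$ fresh elements. By Lemma 5(a), we can make its charge equal to $-\xi$ times the charge of the piece's tokens, up to a small vector.
- If every piece in the pool is odd, some even targets called *valves*. In case (b), all pieces are odd and the valves are all the even targets. In case (a), they are $W^2$ of the pairs from Step 1, taken from the middle third of the even targets indexed by $H$.

Each valve has $\Omega(M/Q)$ targets between it and either end of $I$. So a valve can be long only at a cut of scale at least $\sqrt M$.

Delete all edges that meet a reserved element or an outlier. The deleted tokens are sparse, so an unreserved target loses weight $O(\sqrt\gamma)$. Rescale its load to $1$. Tokens now have load at most $1+O(\sqrt\gamma)$.

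*Step 3: residues.* Take any non-negative weights on the surviving edges that give load $1$ to unreserved targets and at most $2$ to tokens. The *residue* of a set of free tokens and targets is the sum of their charges, each multiplied by one minus its load. We claim:

- (R1) At a cut of scale $r$ that is not to the right of $I$, the elements on the left have residue of count $O(r/B)$ and sum $O(r^2/B)$, with values measured from the cut. The mirror image also holds.
- (R2) Each piece has residue of count $O(N/B)$ and sum $O(N^2/B)$.
- (R3) Each run of consecutive odd pieces has residue of flux $O(B)$.

To see this, note that an edge lying on one side of a cut has count and sum zero. So we need only follow *strays*, the tokens used by a target across the cut. In the fractional solution, the ends of long arcs cancel the height and slope of $h$ at the cut exactly. Passing to tokens and targets changes the count by $O(1)$ and the sum by $O(\sqrt C)$, with a further $O(W)$ inside $I$. Apart from valves and $O(1)$ exceptions, each long target has one stray, within $O(B)$ of its planned place. All other strays are within $B+1$ of the cut, and have total load $O(B)$. Since $r\gg B^2$, this proves (R1).

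The total residue has count $0$ and sum $O(W)$, and pieces in the pool have length $\Omega(\sqrt M)$. So (R2) follows.

For (R3), the free tokens of the run have flux $O(Q)$ by Lemma 2. Edges of odd targets have flux zero. The even targets of odd pieces are non-working, so their fluxes cancel in pairs. So do the strays of long targets at the two ends of the run. What is left is $O(B)$.

*Step 4: matching the unreserved targets.* Return to the weights of Step 2. In each piece, put $f(v)=1-\xi-\operatorname{load}(v)$ on the unreserved free tokens in $[\alpha^*,\beta^*]$. By (R2), (R3) and the choice of ballast, the charge of $f$ is $O(\gamma\xi N)$ times a small real vector. Replace the margin $\xi$ by suitable values in $[\xi/2,2\xi]$, one for each parity in each half of the piece, so that this charge becomes zero.

Now $f\ge-O(\sqrt\gamma)$ and $\sum f=0$, so the positive values of $f$ sum to $O(\sqrt\gamma N)$. For each $v$ with $f(v)>0$, spread extra weight $f(v)$ evenly over $N/20$ surviving edges given by (∗). The remaining demand has charge zero and is $O(\sqrt\gamma)$ at every element. Lemma 7 meets it, avoiding reserved elements and outliers, by changing weights by $O(\sqrt\gamma/N)$. No weight becomes negative, since $\gamma\ll\kappa$.

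Unreserved targets now have load $1$, tokens have load at most $1-\xi/2$, and weights are $O(1/B)$. Multiply the weights by a suitable $\Theta(B)$ and round them to 0/1. The resulting hypergraph satisfies the matching theorem, because $B\gg1/\xi$. We obtain a matching of all unreserved targets.

By (R2), each piece is left with its absorber and $O(\xi N)$ other uncovered elements. Apart from valves, these are admissible. It remains to balance them and to repay the shortfalls.

*Step 5: transferring charge.* For any integer $a$ and either parity, any $b^2$ consecutive integers include a $v$ of that parity with both $v$ and $a-v$ spare. Each piece will take part in $O(1)$ operations that use spare tokens. Within an operation we choose them at least $b^3$ apart. One operation then blocks only a fraction $O(1/b)$ of the choices of another.

Across a cut of scale $r$, we can transfer any vector of the three-dimensional lattice $\Lambda$ with count and flux $O(r/B)$ and sum $O(r^2/B)$.

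First hand over $O(r/B)$ spare tokens within $\varepsilon r$ of the cut, so that the numbers of even and odd tokens are right. The uncovered sum of the left piece must still change by an even amount $O(r^2/B)$.

We can lower that sum by at least $\varepsilon r/3$ as follows. Rematch a long target on the right to spare tokens of the same parities as before, with its stray within $\varepsilon r/2$ of the cut. We can raise the sum by any even amount in $[\varepsilon r/2,\varepsilon r]$, by exchanging an even and an odd spare token on the left for such a pair on the right. So $O(r/B)$ steps of the first kind and then of the second complete the transfer. Each step has $\Omega(r/b^2)$ choices. All tokens handed over are admissible for their new piece.

Process the pieces to the left of the pool from left to right. Transfer the uncovered charge of each piece to the next. When leaving an even piece, choose a flux $O(1)$ that puts the vector in the lattice. By (R1) and (R3), each transfer is possible. Finish each of these pieces by Lemma 6. Treat the pieces to the right of the pool symmetrically.

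*Step 6: repaying the shortfalls.* Let the first piece of the pool start at $t_0$ and have length $N$. Call a pair *live* if it comes from Lemma 2 at the left end, or if its target has position below $t_0+\varepsilon N$. Live pairs use every token below $t_0-10\varepsilon N$ and none above $t_0+10\varepsilon N$.

Apply Lemma 1 to the live pairs, at most $W$ times, until they have their required totals. The tokens they use change only within $11\varepsilon N$ of $t_0$. So no absorber in the pool is touched. At most $W$ other edges lose a token. Their targets lie between $t_0+\varepsilon N$ and $t_0+0.6N$, and we rematch them to nearby spare tokens of the same parities as before. Any token released just outside the pool is given to the adjacent piece of the pool, for which it is admissible.

Do the same at the right end. Every matched rival now has its required total. The required totals sum to $n(n-1)$, so the uncovered elements have count and sum zero. They all belong to the pool.

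*Step 7: finishing.* Suppose the pool has an even piece. Transfer the uncovered charge towards it from both sides. These transfers are possible since $W\ll\sqrt M/B$. Every piece is then balanced, and Lemma 6 completes the assignment.

Otherwise, let there be $V$ valves. The uncovered tokens have flux at most $2V$ in absolute value. Indeed, in case (a) their flux is $O(B+W)$. In case (b) it is exactly $q'-q$, because the rivals outside the excursion have kept their parities and all matched targets inside it are odd.

Let $x$ be the number of uncovered odd tokens minus the number of uncovered odd targets. It is even, since the uncovered sum is zero. It lies in $[0,2V]$, by the count and the bound on the flux. Match $x/2$ valves to nearby odd spare tokens, and the others to nearby even spare tokens. The uncovered charge is now zero in all three coordinates. Transfer it along the pool and apply Lemma 6 to each piece.

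In case (b), the rivals after $j$ have kept their parities from $\mathcal B$. This gives the claim about flux. □

## Related problems

The *X-ray* of a permutation matrix is the vector of its diagonal sums. Reversing the columns turns diagonals into antidiagonals. A binary vector is therefore an X-ray exactly when the places of its ones, counted from zero, form a solvable instance of Distinct Permutation Sum.

A set of $n$ positive integers with sum $n^2$ is an *extremal Skolem set* if $\{1,\dots,2n\}$ can be split into pairs with these differences. Nordh (2017, Proposition 4) shows that these sets are exactly the supports of binary X-rays. Theorem 1 thus gives the following.

**Theorem 3.** *Binary X-rays of permutations and extremal Skolem sets can be recognized in polynomial time.*

For arbitrary X-rays the problem is NP-complete (Brunetti et al. 2008).

The conjecture of Bebeacua et al. and Nordh says that distinct targets can be met whenever all slacks are non-negative. We have not proved it. By the proof of Theorem 1, it is equivalent to the statement that a certificate always exists. That statement involves only states of bounded slack and the numbers of even targets between them.

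## Conclusions

We have proved that Borda manipulation by two unweighted voters can be decided in polynomial time when no two rivals are tied. Unless P = NP, every proof of hardness for two manipulators must therefore use ties.

Our constants are far too large for practical use. A proof that the counting conditions suffice would replace the algorithm by a single pass over the gaps. It would also be interesting to know how many rivals must be allowed to share a score before the problem becomes hard.

## Appendix: Constructing fractional solutions

We prove Lemma 3 by duality. The dual formulation, and the first bound in the next lemma, are continuous forms of the argument of Li, Liu and Yao (2026). The new point is the gain $\eta$, which allows $\mu$ to fall below $1$.

**Lemma 8.** *There is an absolute $\eta>0$ with the following property. Let $g\ge0$ be continuous on an interval $J$ and vanish at its ends. Put $\varphi(m)=\min\{g(u)+g(v):u,v\in J,\ u+v=2m\}$. If $0\le\rho\le1$, then $\int_J\varphi\rho\le\int_Jg$. If also $\int_J\rho\le0.99|J|$, then $\int_J\varphi\rho\le(1-\eta)\int_Jg$.*

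**Proof:** Take $J=[0,1]$. Put $w(t)=|\{g>t\}|$ and $y(t)=\int_{\{\varphi>t\}}\rho$. For $s\in[0,1]$, both $\varphi(s/2)$ and $\varphi((1+s)/2)$ are at most $g(s)$. So $y\le w$, which gives the first bound.

Let $X=\{g\le t/2\}$. If $s\in X+X$ modulo $1$, one of these two values is at most $t$. The sumset theorem therefore gives
$$2y(t)\le w(t)+(2w(t/2)-1)_+.\tag{4}$$
Put $\Delta=\int_0^\infty(w-y)$. We must show that $\int w=O(\Delta)$.

Let $T=\sup\{t:w(t)>0.6\}$, or $T=0$ if there is no such $t$. For $t>2T$, the last term of (4) is at most $w(t/2)/3$. Integrating gives $\Delta\ge\frac16\int_{2T}^\infty w-T/3$. Hence $\int w\le4T+6\Delta$.

Put $P(x)=\int_0^x(1-w)$. For $x\le T$, integrating (4) gives $P(x)\ge4P(x/2)-2\Delta$. The bound $y\le0.99$ gives $P(x)\ge x/100-\Delta$. Apply the former eight times and then the latter:
$$T\ge P(T)\ge2.56\,T-2\cdot4^8\Delta .$$
So $T=O(\Delta)$. □

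**Proof of Lemma 3:** The distributions of ends that can arise from midpoint density $\rho$, using arcs in the given interval, form a weakly compact convex set. By separation and approximation, it suffices to show $\int\varphi\rho\le\int f\mu$ for each continuous piecewise linear $f$. Here $\varphi(m)$ is the least value of $f(u)+f(v)$ over arcs with midpoint $m$.

Let $\psi$ be the convex envelope of $f$, and put $g=f-\psi\ge0$. Integration by parts gives $\int\psi(\mu-2\rho)=\int h\,d\psi'$. So it suffices to prove
$$\int(\varphi-2\psi)\rho\le(1-\delta)\int g+\int h\,d\psi'.\tag{5}$$

On each maximal interval where $\psi$ is linear, $g$ vanishes at both ends. Call such an interval *dense* if the mean of $\rho$ on it exceeds $0.99$. Let $U$ be the union of the dense intervals and $V$ the union of the others. Lemma 8 gives
$$\int_U(\varphi-2\psi)\rho\le\int_Ug,\qquad\int_V(\varphi-2\psi)\rho\le(1-\eta)\int_Vg.\tag{6}$$

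We need a second estimate on $U$. For $\tau\in[0.9,0.95]$, cover $U$ from left to right by *windows* $J=[p,q]$. A window starts at the left end of the first uncovered dense interval. It ends at the first $q>p$ with $|U\cap J|=\tau|J|$. Then $\int_J\rho\ge0.89|J|$.

We claim that $h\ge c|J|^2$ on $J$, for an absolute $c>0$. Rescale so that $|J|=1$. Since $h\ge0$ and $h''\le1+\delta$ on the whole line, $|h'|\le2\sqrt h$. From any $t\in J$ we can move a distance $1/2$ inside $J$. Integrating $h''$ along the way gives
$$0\le h(t)+\tfrac12|h'(t)|+\int_0^{1/2}\bigl((1+\delta)x-2(x-0.11)\bigr)\,dx\le h(t)+\sqrt{h(t)}-0.01 .$$
This proves the claim. In particular, each window lies inside the given interval.

On a window, apply Lemma 8 to $(g-g(q))_+$ and the density $\rho1_U$. For an arc in $J$ with midpoint $m$, the quantity $\psi(u)+\psi(v)-2\psi(m)$ is at most $|J|$ times the increase of $\psi'$ inside $J$. Summing over windows and using the claim,
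$$\int_U(\varphi-2\psi)\rho\le(1-\eta)\int_Ug+\int_Vg+2\sum_J|J|\,g(q)+\frac1c\int h\,d\psi'.$$

As $\tau$ decreases, the windows grow and sometimes merge. Between merges, each right end moves through $V$ at speed $|J|/\tau$, and no point is swept twice. Hence $\int_{0.9}^{0.95}\sum_J|J|\,g(q)\,d\tau\le\int_Vg$. For some $\tau$ the sum is at most $20\int_Vg$, and then
$$\int_U(\varphi-2\psi)\rho\le(1-\eta)\int_Ug+41\int_Vg+\frac1c\int h\,d\psi'.\tag{7}$$

Let $\theta=\min(c,\eta/82)$. Add $\theta$ times (7), $1-\theta$ times the first bound in (6), and the second bound in (6). This gives (5) with $\delta=\min(\theta\eta,1/100)$. □
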